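# The Price of Nesting in Parallel Asynchronous Lipschitz Global Search

Claude

*Autonomous unpublished manuscript*

This paper determines how much time the nested optimization scheme can lose against unrestricted Lipschitz global search, for every vector of parallelization degrees. The dimension $N$ is fixed, a strict overestimate of the Lipschitz constant is known, trials take unit time, and each univariate subproblem must derive its lower bound from its own descendants. For functions whose minimum can be certified to accuracy $\varepsilon$ by at most $\varepsilon^{-m}$ trials, the optimal worst-case time is found up to logarithmic factors and is attained by an asynchronous algorithm. Up to such factors, equal degrees on all levels are worst-case optimal, and the largest sequential loss caused by nesting is $\varepsilon^{-\theta_N}$, where $\theta_N=\max_j j\left(\frac1{j+1}+\dots+\frac1N\right)\sim N/e$. For a fixed function of near-optimality dimension at most $m$, the worst sequential exponent is $\sqrt{mN}+O(m+1)$.

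**KEY WORDS:** Global optimization; nested optimization; asynchronous computations; parallelization degrees; certificates; entropy.

## 1. INTRODUCTION

We study the problem

$$f^*=\min\{f(y):y\in D\},\qquad D=[0,1]^N, \tag{1}$$

where $f$ has Lipschitz constant $K\in(0,1)$ in the $\ell_1$ norm $\|\cdot\|$. Methods work with the overestimate $1$; any known strict overestimate can be scaled to this value. A *trial* is one evaluation of $f$.

The nested scheme (see Carr and Howe [4] and Pijavskii [10]) solves (1) one coordinate at a time. Sergeyev and Grishagin [11] made it parallel and asynchronous by allowing $q_k$ simultaneous evaluations in each subproblem of level $k$. They measure redundancy and speed up against the *sequential nested* method. This leaves the cost of the nesting itself out of the account, and suggests the following question. How many processors are spent merely on recovering what nesting has lost, and how should they be distributed among the levels?

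The cost of unrestricted search is known. Hansen, Jaumard, and Lu [9] described it for $N=1$, and Bachoc, Cesari, and Gerchinovitz [3] did so for every $N$ up to a logarithm, which Zhao [12] has removed. For the nested scheme, Gergel, Grishagin, and Gergel [6] proposed an adaptive version that shifts effort between subproblems. We know of no earlier determination of the loss that remains when the effort is distributed in the best possible way.

Let $M$ be the least number of trials that certifies $f^*$ to accuracy $\varepsilon$. For the nested methods defined in Section 2, in fixed dimension and up to powers of $\log(1/\varepsilon)$, we prove the following.

- The optimal worst-case time on functions with $M\le\varepsilon^{-m}$ is given by an explicit formula in $\varepsilon$, $m$, and $q_1,\dots,q_N$. One asynchronous algorithm attains it without knowing $m$.
- With one processor, $\varepsilon^{-\theta_N}M$ trials always suffice and are sometimes necessary. Here $\theta_2=1/2$, $\theta_3=5/6$, and $\theta_N/N\to1/e$.
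- Equal degrees are optimal in the worst case. With $\varepsilon^{-1/e}$ simultaneous evaluations per level, the time is at most $M$. No smaller exponent has this property in all dimensions.

The hard functions in these statements depend on $\varepsilon$. We also solve the problem for a single function and $\varepsilon\to0$, up to a factor $\varepsilon^{-o(1)}$.

The nearest analogue known to us concerns database joins. Abo Khamis, Ngo, Ré, and Rudra [1] showed that a fixed order of attributes limits performance relative to the smallest certificate. Our method of proof pairs an entropy inequality of Shearer's type (see Chung *et al.* [5]) with a product set built from the dual linear program. It follows the pattern of Atserias, Grohe, and Marx [2]. The scheduling estimate is due to Graham [8].

Section 2 defines the model, and Section 3 describes the algorithm. Section 4 proves the upper and lower bounds. Section 5 evaluates the exponents and draws the consequences, and Section 6 discusses the scope of the results.

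## 2. NESTED CERTIFICATES AND PARALLELIZATION DEGREES

Throughout, $\varepsilon=2^{-n}$ with an integer $n\ge1$, logarithms are binary, and $x_+=\max\{x,0\}$. The positive constants $C,c$ depend only on $N$ and $K$, unless a subscript indicates more. Each trial takes one unit of time, and all other operations are free.

A finite set $X\subset D$ is a *certificate* if

$$\min_{y\in D}\max_{x\in X}\,\bigl(f(x)-\|y-x\|\bigr)\ge\min_Xf-\varepsilon. \tag{2}$$

Let $M(f,\varepsilon)$ be the least size of a certificate, and put

$$\dim f=\limsup_{n\to\infty}\frac{\log M(f,2^{-n})}{n}.$$

By [3, Proposition 1] and Lemma 1 below, a sequential method without nesting finds a certificate in at most $CnM(f,\varepsilon)$ trials, and $\dim f$ is the usual near-optimality dimension. These two facts serve only to interpret our results.

Let $f_k(y_1,\dots,y_k)$ be the minimum of $f$ over the remaining coordinates. Each $f_k$ is $K$-Lipschitz. The *nodes* of a finite set $X\subset D$ are the initial segments $v=(x_1,\dots,x_k)$ of its points, and $k$ is the *depth* of $v$. The nodes form a tree with root $\emptyset$. Put $\Lambda_X(v)=f(v)$ at depth $N$. At smaller depths put

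$$\Lambda_X(v)=\min_{0\le t\le1}\ \max_{x:\,(v,x)\text{ is a node}}\bigl(\Lambda_X(v,x)-|t-x|\bigr). \tag{3}$$

This is the best lower bound that a univariate Lipschitz method can deduce from the bounds returned by its children. By induction, $\Lambda_X(v)\le f_k(v)$ at depth $k$, and $\Lambda_X(v)$ does not decrease when $X$ grows.

A *nested method with degrees* $q=(q_1,\dots,q_N)$ is any procedure with the following two properties.

**(N1)** It stops only when its set $X$ of completed trials satisfies $\Lambda_X(\emptyset)\ge\min_Xf-\varepsilon$.

**(N2)** At any moment and for every $k$, the running trials that share their first $k-1$ coordinates have at most $q_k$ different $k$th coordinates.

Property (N2) expresses the arrangement of $q_1\cdots q_N$ processors used in [11]. Nothing else is required. The method may be synchronous or asynchronous, may suspend and resume subproblems, and may use any information, even $f$ itself, to place its trials. For a set $A$ of levels we write $q_A=\prod_{k\in A}q_k$.

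An example with $N=2$ shows where the loss comes from. Let $f$ be $K$ times the distance to the union of a grid of mesh $\varepsilon$ on the side $y_2=0$ and a grid of mesh $\sqrt\varepsilon$ in the square. There are about $1/\varepsilon$ minimizers, so $M(f,\varepsilon)\le Cn/\varepsilon$ by Lemma 2 below. The first grid forces about $1/\varepsilon$ inner subproblems. The second forces about $\varepsilon^{-1/2}$ trials in each, since neighboring subproblems cannot share their bounds.

For $E\subset D$, let $\nu_s(E)$ be the number of values jointly taken on $E$ by the first $s$ binary digits of all coordinates. We use terminating expansions, except that $1=0.11\ldots$. Thus $\nu_s(E)$ counts the dyadic cells of side $2^{-s}$ that meet $E$. Put

$$E_s=\{y\in D:f(y)-f^*\le7N2^{-s}\}.$$

**Lemma 1.** If $0\le s\le n+\log 7N$, then $\nu_s(E_s)\le CM(f,\varepsilon)$.

*Proof.* Let $X$ be a smallest certificate and let $y\in E_s$. By (2), some $x\in X$ satisfies

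$$\|y-x\|\le f(x)-f^*+\varepsilon\le K\|y-x\|+14N2^{-s}.$$

So $E_s$ is covered by $|X|$ balls of radius $14N2^{-s}/(1-K)$. Each ball meets at most $C$ cells. □

**Lemma 2.** If $\emptyset\ne S\subset D$ and $f=K\operatorname{dist}(\cdot,S)$, then $M(f,\varepsilon)\le C\sum_{s=0}^n\nu_s(S)$.

*Proof.* The set $F_s=\{y\in D:\operatorname{dist}(y,S)\le N2^{-s}\}$ has a $(K2^{-s}/4)$-net $X_s$ of at most $C\nu_s(S)$ points. For $y\in F_s$ and a nearest $x\in X_s$,

$$f(x)-\|y-x\|\ge f(y)-K2^{-s-1}.$$

The right side is nonnegative if $y\notin F_{s+1}$, and it is at least $-\varepsilon$ if $s=n$. Since $F_0=D$, the sets $X_0,\dots,X_n$ together with one point of $S$ form a certificate. □

## 3. AN ASYNCHRONOUS NESTED ALGORITHM

The asynchronous nested algorithm (ANA) works in phases. A phase receives numbers $\alpha,\delta$ with $\alpha\le f^*\le\alpha+\delta$ and minimizes the function

$$h=f-\alpha+\delta,\qquad \delta\le\min h\le2\delta,$$

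to a fixed *relative* accuracy. For the first phase, make one trial at any point $y$ and take $\alpha=f(y)-N$, $\delta=N$. Put $\eta=1/(5N)$.

A phase consists of the call $\mathrm{Solve}(\emptyset)$. For $v\in D$, the call $\mathrm{Solve}(v)$ makes a trial and returns the pair $(h(v),h(v))$. For $v$ of depth $k-1<N$, it is a call *of level* $k$. It has $q_k$ teams of $q_{k+1}\cdots q_N$ processors and acts as follows.

*Step 1.* Place the interval $[0,1]$ on a waiting list.

*Step 2.* Whenever a team is free and the list is not empty, the team removes any interval $I$ from the list. It runs $\mathrm{Solve}(v,x_I)$, where $x_I$ is the midpoint of $I$, and obtains a pair $(a_I,b_I)$.

*Step 3.* If $|I|/2\le\eta a_I$, the team accepts $I$. Otherwise it puts both halves of $I$ on the list. It then returns to Step 2 without waiting for the other teams.

*Step 4.* When the list is empty and all teams are free, return

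$$a=\min_I\,(a_I-|I|/2),\qquad b=\min_I b_I,$$

where $I$ runs over the accepted intervals.

Let $(a,b)$ be the output of $\mathrm{Solve}(\emptyset)$. If $\delta/2\le\varepsilon$, the ANA stops. Otherwise it starts a new phase with $(\alpha,\delta)$ replaced by $(a+\alpha-\delta,\ \delta/2)$.

**Remark 1.** A subproblem whose minimum lies far above $f^*$ is solved only roughly. In the classical scheme, by contrast, all subproblems receive the same absolute tolerance.

**Lemma 3.** The ANA is a nested method with degrees $q$ and has at most $Cn$ phases. Every interval $I$ treated by a call $\mathrm{Solve}(v)$ of level $k$ satisfies

$$|I|\ge\frac{\varepsilon}{7N},\qquad f_k(v,x_I)-f^*\le7N|I|. \tag{4}$$

*Proof.* Define $h_k$ from $h$ as $f_k$ was defined from $f$. We show by backward induction on $k$ that a call at a node $v$ of depth $k$ terminates, that $b$ is the value of $h$ at a trial point extending $v$, and that

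$$(1-\eta)^{N-k}b\le a\le\Lambda_X(v)-\alpha+\delta\le h_k(v)\le b. \tag{5}$$

Here $X$ is the set of trials completed so far. The claim is clear for $k=N$.

Suppose it holds for the children of $v$. Since $(1-\eta)^N\ge4/5$, we have $a_I\ge4\delta/5$. Hence all sufficiently short intervals are accepted, and the call terminates. An accepted interval has $a_I-|I|/2\ge(1-\eta)a_I$, which gives the first inequality in (5). The accepted intervals cover $[0,1]$, so (3) gives the second. The last two are immediate.

At the root, (5) yields $b-a\le a/4\le\delta/2$. Thus the next phase receives valid data, there are at most $Cn$ phases, and (N1) holds at termination. Each node is called at most once in a phase, so (N2) holds as well.

Let $I$ be a half of a rejected interval $I'$ in a call of level $k$. Then

$$|I|>\eta a_{I'}\ge\frac{4}{25N}\,h_k(v,x_{I'}).$$

Since $|x_I-x_{I'}|=|I|/2$, it follows that $h_k(v,x_I)\le7N|I|$. This also holds for $I=[0,1]$, because $h\le2\delta+N\le3N$. Finally, $h\ge\delta>\varepsilon$ and $h\ge f-f^*$, which proves (4). □

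## 4. WORST-CASE TIME FOR A GIVEN VECTOR OF DEGREES

For $w=(w_1,\dots,w_d)\ge0$ put

$$u_j=w_1+\dots+w_j,\qquad P_j=\sum_{i=0}^{j-1}(1-u_j+u_i)_+,\qquad 0\le j\le d,$$

so that $u_0=P_0=0$. For $m\ge0$ define

$$V_d(m)=\min_w\max_j\,(mu_d+P_j),\qquad U_d(m)=\min_w\max_j\,(mu_j+P_j), \tag{6}$$

with $V_0=U_0=0$. Replacing $w_k$ by $\min\{w_k,1\}$ changes no $P_j$, so both minima are attained in $[0,1]^d$. Consequently $V_d$ and $U_d$ are nondecreasing and $d$-Lipschitz in $m$. Both are at most $d$, as $w=0$ shows.

The worst-case times will turn out to be

$$\Phi_V=\max_{A\subset\{1,\dots,N\}}\frac{\varepsilon^{-V_{|A|}(m)}}{q_A},\qquad \Phi_U=\max_{A\subset\{1,\dots,N\}}\frac{\varepsilon^{-U_{|A|}(m)}}{q_A}. \tag{7}$$

We begin with two lemmas for the upper bounds.

**Lemma 4.** Let $s_1\ge\dots\ge s_d\ge s_{d+1}=0$ be integers. Let $\Xi$ be a nonempty set of tuples $(\xi_1,\dots,\xi_d)$, where $\xi_i$ is a binary word of length $s_i$. Suppose that, for each $k$, the first $s_k$ digits of $\xi_1,\dots,\xi_k$ jointly take at most $M_k$ values. Then for every $w\ge0$,

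$$\log|\Xi|\le\sum_{k=1}^dw_k\log M_k+\sum_{j=1}^d(s_j-s_{j+1})P_j.$$

*Proof.* Choose an element of $\Xi$ uniformly at random. For $i\le j$, let $B_{ij}$ be the block of digits $s_{j+1}+1,\dots,s_j$ of $\xi_i$. Order the blocks in any way, and let $\chi_{ij}$ be the entropy of $B_{ij}$ conditional on all earlier blocks. Then

$$\sum_{i\le j}\chi_{ij}=\log|\Xi|,\qquad 0\le\chi_{ij}\le s_j-s_{j+1},\qquad \sum_{i\le k\le j}\chi_{ij}\le\log M_k.$$

For the last inequality, drop from the conditioning all blocks other than those with $i\le k\le j$. This cannot decrease any conditional entropy. By the chain rule, the sum becomes the joint entropy of the first $s_k$ digits of $\xi_1,\dots,\xi_k$.

Now multiply the inequality

$$1\le(w_i+\dots+w_j)+(1-u_j+u_{i-1})_+$$

by $\chi_{ij}$ and sum over $i\le j$. □

**Lemma 5.** For each $d=1,\dots,N$ fix a vector $w\in[0,1]^d$. Let $\Omega_d$ be the maximum of

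$$\sum_{k=1}^dw_k\log\nu_{s_k}(E_{s_k})+\sum_{j=1}^d(s_j-s_{j+1})P_j$$

over integers $n+\log7N\ge s_1\ge\dots\ge s_d\ge s_{d+1}=0$, and let $\Omega_0=0$. Then the time of the ANA is at most

$$Cn^{N+1}\max_A\,2^{\Omega_{|A|}}/q_A.$$

*Proof.* Fix a phase, and let $T(v)$ be the duration of $\mathrm{Solve}(v)$. By (4), intervals have at most $\rho\le Cn$ different lengths.

In a call of level $k$, consider the interval finished last together with its ancestors under bisection. At each moment one of these at most $\rho$ intervals is either being treated or waiting. In the second case all $q_k$ teams are busy. This is Graham's argument [8], and it gives

$$T(v)\le\frac1{q_k}\sum_xT(v,x)+\rho\max_xT(v,x). \tag{8}$$

Call a subtree of the tree of calls *$A$-pruned* if it keeps all children of its calls of levels in $A$, and one child of each of its calls of other levels. Let $W_A$ be the largest number of leaves of an $A$-pruned tree. This number is computed recursively, by summing over the children at levels in $A$ and maximizing at the other levels. Iterating (8), and bounding a maximum of sums by the sum of maxima, we obtain

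$$T(\emptyset)\le\sum_A\rho^{N-|A|}\,W_A/q_A. \tag{9}$$

Let $A=\{i_1<\dots<i_d\}$ and fix an $A$-pruned tree. A leaf $y$ is determined by $y_{i_1},\dots,y_{i_d}$. These are midpoints of dyadic intervals, of lengths $2^{-r_1},\dots,2^{-r_d}$, say. Fix $(r_1,\dots,r_d)$ in one of at most $\rho^d$ ways and put $s_k=\max_{j\ge k}r_j$. Let $\xi_k$ consist of the first $s_k$ digits of $y_{i_k}$. Since $s_k\ge r_k$, the tuple $(\xi_1,\dots,\xi_d)$ determines the leaf.

Given $k$, choose $j\ge k$ with $r_j=s_k$. By (4) at level $i_j$, some point of $E_{s_k}$ has the same first $i_j$ coordinates as $y$. Hence Lemma 4 applies with $M_k=\nu_{s_k}(E_{s_k})$, and $W_A\le\rho^d2^{\Omega_d}$. Substitute this in (9) and sum over the phases. □

The lower bounds use the duals of (6). A *window* is a pair $(i,j)$ with $0\le i\le j\le d$. For a probability distribution $p$ on the windows put

$$g(p)=\sum_{i\le j}(j-i)p_{ij},\qquad L_k=\sum_{i<k\le j}(k-i)p_{ij},\qquad \sigma_k=\sum_{i\le j,\ j\ge k}p_{ij}.$$

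The numbers $1-u_j+u_i$ are nondecreasing in $i$. Therefore

$$P_j=\max_{0\le i\le j}\Bigl(j-i-\sum_{k=i+1}^j(k-i)w_k\Bigr).$$

So the problems (6) are linear programs, and duality gives

$$V_d(m)=\max\{g(p):L_k\le m\ \text{for } 1\le k\le d\}, \tag{10}$$

$$U_d(m)=\max\{g(p):L_k\le m\sigma_k\ \text{for } 1\le k\le d\}. \tag{11}$$

We now turn $p$ into a set of minimizers. Divide $(0,1]$ into consecutive intervals, closed on the right, of lengths $p_{ij}$. List the windows by decreasing $j$, and for equal $j$ by decreasing $i$. Let $(i(t),j(t))$ be the window whose interval contains $t$. Then $j(t)\ge k$ exactly when $t\le\sigma_k$.

Call a digit position $r\in\{1,\dots,n\}$ *free for coordinate* $k$ if $i(r/n)<k\le j(r/n)$. Let $Z\subset[0,1]^d$ consist of all points whose nonzero digits lie in free positions. With $s_k=\lfloor n\sigma_k\rfloor$, the $k$th coordinate of each $z\in Z$ is a multiple of $2^{-s_k}$.

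Let $S_k(n)$ be obtained from $Z$ by cutting the first $k$ coordinates after $s_k$ digits and setting the other coordinates to zero. Put $S(n)=\bigcup_{k=1}^dS_k(n)$.

An interval of length $\tau$ in $(0,1]$ contains $n\tau$ of the points $r/n$, up to an error of at most one. Counting free digits therefore gives

$$\log|Z|\ge ng(p)-C,\qquad \log\nu_s(S_k(n))\le n\beta_k(s/n)+C\quad(s\ge0), \tag{12}$$

where

$$\beta_k(\tau)=\int_0^{\min\{\tau,\sigma_k\}}(k-i(t))_+\,dt\ \le\ \beta_k(\sigma_k)=L_k.$$

**Lemma 6.** Let $A=\{i_1<\dots<i_d\}$, and identify $[0,1]^d$ with the face of $D$ on which the coordinates outside $A$ vanish. Suppose that $f\ge0$ is $K$-Lipschitz and vanishes on $S(n)$. Then every nested method with degrees $q$ takes time at least $c\,2^{ng(p)}/q_A$.

*Proof.* Let $X$ be the final set of trials. For each node $v$ of depth less than $N$ and each $t\in[0,1]$, use (3) to fix a child $(v,\pi(v,t))$ such that

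$$\Lambda_X(v,\pi(v,t))-|t-\pi(v,t)|\ge\Lambda_X(v).$$

For $z\in Z$, define $x=x(z)\in X$ successively by $x_l=\pi((x_1,\dots,x_{l-1}),z_l)$. Put $\Delta_l=|x_1-z_1|+\dots+|x_l-z_l|$. By (N1) we have $\Lambda_X(\emptyset)\ge-\varepsilon$, and so

$$\Delta_l-\varepsilon\le\Lambda_X(x_1,\dots,x_l)\le f_l(x_1,\dots,x_l)\le f_l(z_1,\dots,z_l)+K\Delta_l.$$

Take $l=i_k$. The segment $(z_1,\dots,z_l)$ is within distance $N2^{-s_k}$ of the initial segment of a point of $S_k(n)$. Hence $f_l(z_1,\dots,z_l)\le N2^{-s_k}$. Since $\varepsilon\le2^{-s_k}$, we get

$$|x_{i_k}-z_{i_k}|\le\frac{N+1}{1-K}\,2^{-s_k},\qquad 1\le k\le d.$$

Each $z_{i_k}$ is a multiple of $2^{-s_k}$, so the map $z\mapsto x(z)$ is at most $C$-to-one. By (12), its image has at least $c\,2^{ng(p)}$ points.

If $l\notin A$, then $z_l=0$. On the image, $x_l$ is then a function of $x_1,\dots,x_{l-1}$. By (N2), at most $q_A$ points of the image can be under evaluation at any moment. Each needs one unit of time. □

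**Theorem 1.** (i) If $m\ge0$ and $M(f,\varepsilon)\le\varepsilon^{-m}$, then for every $q$ the ANA takes time at most $Cn^{N+1}\Phi_V$.

(ii) For each $m>0$ and all sufficiently large $n$, there is a $K$-Lipschitz function $f$ with $M(f,\varepsilon)\le\varepsilon^{-m}$ on which, for every $q$, every nested method with degrees $q$ takes time at least $cn^{-N}\Phi_V$. This function is symmetric, so reordering the variables does not help.

*Proof.* (i) In Lemma 5, take $w$ optimal for $V_d(m)$. Lemma 1 gives $\log\nu_{s_k}(E_{s_k})\le mn+C$. Since $s_1\le n+C$ and $P_j\le d$,

$$\Omega_d\le mnu_d+n\max_jP_j+C=nV_d(m)+C.$$

(ii) Put $m'=m-(\log C_0n)/n$, where $C_0\ge1$ is chosen below, and let $n$ be so large that $m'\ge0$. For each $d=1,\dots,N$, build $S(n)$ from an optimal $p$ in (10) for $V_d(m')$. Place a copy of it on every ordered $d$-tuple of distinct coordinates of $D$. Let $S$ be the union of all these copies, and let $f=K\operatorname{dist}(\cdot,S)$.

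By (12), $|S|\le C2^{nm'}$. Lemma 2 then gives $M(f,\varepsilon)\le Cn2^{nm'}$. This is at most $\varepsilon^{-m}$ for a suitable $C_0=C_0(N,K)$.

Lemma 6 applies to every nonempty $A$, and

$$2^{nV_d(m')}\ge(C_0n)^{-d}\varepsilon^{-V_d(m)}$$

because $V_d$ is $d$-Lipschitz. The term $A=\emptyset$ in (7) equals one, and every method makes at least one trial. □

The function in Theorem 1(ii) is adapted to one accuracy. The next result treats one function at all accuracies.

**Theorem 2.** Let $m>0$.

(i) If $\dim f\le m$, then the ANA takes time at most $\varepsilon^{-o(1)}\Phi_U$ as $\varepsilon\to0$, uniformly in $q$.

(ii) There is a symmetric $K$-Lipschitz function $f$ with $\dim f\le m$ on which, for all $n$ and $q$, every nested method with degrees $q$ takes time at least $c\,\Phi_U$.

*Proof.* (i) Fix $m'>m$. Lemma 1, applied at accuracy $2^{-s}$, gives $\log\nu_s(E_s)\le m's+C_{f,m'}$ for all $s$. In Lemma 5, take $w$ optimal for $U_d(m')$. Since $\sum_kw_ks_k=\sum_j(s_j-s_{j+1})u_j$, we obtain

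$$\Omega_d\le\max_{s_1,\dots,s_d}\sum_j(s_j-s_{j+1})(m'u_j+P_j)+C_{f,m'}\le nU_d(m')+C_{f,m'}.$$

As $m'>m$ is arbitrary and $U_d$ is continuous, (i) follows.

(ii) For each $d$, fix an optimal $p$ in (11). We first show that

$$\beta_k(\tau)\le m\tau\qquad(\tau\ge0), \tag{13}$$

by backward induction on $k$, with $\sigma_{d+1}=0$.

On $[0,\sigma_{k+1}]$ we have $\beta_k\le\beta_{k+1}\le m\tau$; for $k=d$ this range is the single point $0$. On $(\sigma_{k+1},\sigma_k]$ the function $i(t)$ is nonincreasing, so $\beta_k$ is convex on $[\sigma_{k+1},\sigma_k]$. It satisfies (13) at both ends, since $L_k\le m\sigma_k$, and hence on the whole interval. Beyond $\sigma_k$ it is constant. This proves (13), and (12) now gives $\nu_s(S_k(n))\le C2^{ms}$ for all $s$ and $n$.

Let $p^*$ be the length of the first nonempty interval in the division of $(0,1]$. If $n\ge s/p^*$, then the positions $1,\dots,s$ all belong to that first window. The set of dyadic cells of side $2^{-s}$ met by $S_k(n)$ is therefore the same for all such $n$. Consequently,

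$$\nu_s\Bigl(\bigcup_{n\ge1}S(n)\Bigr)\le C_m(s+1)2^{ms}.$$

Let $S$ be the union of the copies of these sets over all $d$ and all ordered $d$-tuples of distinct coordinates. Put $f=K\operatorname{dist}(\cdot,S)$. Lemma 2 gives $M(f,2^{-n})\le C_mn^22^{mn}$, so $\dim f\le m$. Lemma 6 applies for every $n$ and every nonempty $A$, with $g(p)=U_{|A|}(m)$. The term $A=\emptyset$ is again trivial. □

## 5. COMPUTATION OF THE EXPONENTS

Put $H_j=1+\frac12+\dots+\frac1j$ and

$$\theta_d=\max_{1\le j\le d}j(H_d-H_j).$$

Up to a shift of the index, this is the maximization that arises in the secretary problem (see Gilbert and Mosteller [7]). Since $j(H_d-H_j)\le j\ln(d/j)$, we have $\theta_d\le d/e$. Taking $j=\lceil d/e\rceil$ shows that $\theta_d/d\to1/e$.

For $t\ge0$, let $R(t)$ be the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $t$. Put $R(t)=0$ for $t<0$. This classical renewal function is continuous and increasing on $[0,\infty)$. Conditioning on the first variable gives

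$$R(t)=1+\int_{t-1}^tR(\tau)\,d\tau,\qquad t\ge0.$$

**Theorem 3.** Let $d\ge1$.

(i) $\max_{m\ge0}\,(V_d(m)-m)=\theta_d$, and the maximum is attained at an integer $m\in[1,d]$.

(ii) For $m>0$,

$$\Psi-1\le V_d(m)\le\Psi,\qquad\text{where }\Psi=\inf_{t\ge0}\Bigl(mt+\frac d{R(t)}\Bigr).$$

(iii) For $m>0$,

$$\sqrt{2md}-\frac m2-1\le V_d(m)\le\sqrt{2md},$$

$$\sqrt{md}-\frac m2-1\le U_d(m)\le\sqrt{md}+\frac m3.$$

*Proof.* (i) Let $J\ge1$ be the least integer with $H_d-H_J\le1$. Take

$$w_k=0\ \ (k<J),\qquad w_J=1-(H_d-H_J),\qquad w_k=1/k\ \ (k>J).$$

Then $u_d=1$, and $kw_k\le1$ for all $k$ by the minimality of $J$. No term of $P_j$ is truncated, so

$$P_j=\sum_{k\le j}(1-kw_k)\le P_d=J(H_d-H_J).$$

Thus $V_d(m)\le m+\theta_d$ for all $m$.

Conversely, let $m\in[1,d]$ be an integer. Put $\sigma_k=\min\{1,m/k\}$ for $1\le k\le d$, $\sigma_{d+1}=0$, and $p_{0k}=\sigma_k-\sigma_{k+1}$, with no mass on other windows. Then $L_k=k\sigma_k\le m$ and

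$$g(p)=\sum_k\sigma_k=m+m(H_d-H_m).$$

Now apply (10) with the best $m$.

(ii) For locally bounded functions that vanish on $t<0$, put

$$\Gamma Y(t)=Y(t)-\int_{t-1}^tY(\tau)\,d\tau.$$

Thus $\Gamma R=1$ on $[0,\infty)$. We use the following comparison principle: if $\Gamma Y\le\Gamma G$ on $[0,t_0]$, then $Y\le G$ there. It follows from Gronwall's inequality applied to $(Y-G)_+$.

Given $w$, let $Y(t)$ be the number of indices $i\in\{0,\dots,d\}$ with $u_i\le t$. Then

$$\Gamma Y(t)=\sum_{i:\,u_i\le t}(1-t+u_i)_+. \tag{14}$$

Put $\lambda=\max_jP_j$. If $j$ is the largest index with $u_j\le t$, then (14) is at most $P_j+1\le\lambda+1$. By comparison, $d+1=Y(u_d)\le(\lambda+1)R(u_d)$. Hence $mu_d+\lambda\ge\Psi-1$, which is the lower bound.

For the upper bound, let $G$ vanish on $t<0$ and be continuous and nondecreasing on $[0,t_0]$, with $G(0)\ge0$ and $G(t_0)=d$. Define $w$ by $u_i=\min\{t\ge0:G(t)\ge i\}$. Then $u_d\le t_0$, and $G\le Y\le G+1$ on $(-\infty,t_0]$. By (14),

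$$P_j\le\Gamma Y(u_j)-1\le\Gamma G(u_j). \tag{15}$$

The choice $G=dR/R(t_0)$ gives $V_d(m)\le mt_0+d/R(t_0)$.

(iii) Direct integration shows that $\Gamma(2t)\le1\le\Gamma(2t+1)$ for $t\ge0$, where both functions are extended by zero. Hence $2t\le R(t)\le2t+1$. It follows that $\sqrt{2md}-m/2\le\Psi\le\sqrt{2md}$, and (ii) gives the bounds for $V_d$.

For the upper bound on $U_d$, take $G(t)=2t\sqrt{md}-mt^2$ and $t_0=\sqrt{d/m}$. For $1\le t\le t_0$ we have

$$\Gamma G(t)=\sqrt{md}-mt+m/3.$$

For $t<1$ the same expression is an upper bound, because the polynomial is negative on $t<0$. By (15), $mu_j+P_j\le\sqrt{md}+m/3$ for all $j$.

For the lower bound, let $w$ be optimal and put $\lambda=U_d(m)$. Fix $t\in[0,u_d]$, and let $j$ be the largest index with $u_j\le t$. The function

$$\tau\mapsto m\tau+\sum_{i\le j}(1-\tau+u_i)_+$$

is convex. It is at most $\lambda+1$ at $u_j$ and, if $j<d$, at most $\lambda$ at $u_{j+1}$. Hence (14) gives $\Gamma Y(t)\le\lambda+1-mt$.

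The right side is the value of $\Gamma$ on the function $(\lambda+1)R(t)-m\int_0^tR$. Comparison at $t=u_d$ yields

$$d+1\le(\lambda+1)(2u_d+1)-mu_d^2\le\lambda+1+\frac{(\lambda+1)^2}m\le\frac{(\lambda+1+m/2)^2}m.$$

This proves the last bound. □

For $q=(1,\dots,1)$, Theorems 1–3 show that the worst exponent of the nested scheme is $\sqrt{2mN}+O(m+1)$ at a prescribed accuracy. For a fixed function it is $\sqrt{mN}+O(m+1)$. The implied constants are absolute. Unrestricted search has exponent at most $m$ in both cases.

**Corollary 1.** With one processor, the ANA makes at most $Cn^{N+1}\varepsilon^{-\theta_N}M(f,\varepsilon)$ trials on every $K$-Lipschitz $f$. For all sufficiently large $n$ there is such an $f$ on which every nested method makes at least $cn^{-N}\varepsilon^{-\theta_N}M(f,\varepsilon)$ trials.

*Proof.* For the first claim, apply Theorem 1(i) with $\varepsilon^{-m}=M(f,\varepsilon)$, and use $V_d(m)\le m+\theta_d\le m+\theta_N$. For the second, apply Theorem 1(ii) with the maximizing $m$ of Theorem 3(i) for $d=N$. □

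The first values of the exponent are listed in Table I.

**Table I.** The Exponent of the Loss Caused by Nesting

| $N$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\theta_N$ | 1/2 | 5/6 | 7/6 | 47/30 | 19/10 |
| maximizing $m$ | 1 | 1 | 2 | 2 | 2 |

**Corollary 2.** Among all vectors with $q_1\cdots q_N\le Q$, the vector with $q_k=\lfloor Q^{1/N}\rfloor$ for all $k$ minimizes both $\Phi_V$ and $\Phi_U$ within a factor $2^N$, for all $m$ and $\varepsilon$ at once. In particular, up to powers of $n$, the best worst-case time on the functions with $M(f,\varepsilon)\le\varepsilon^{-m}$, for fixed $m>0$ and large $n$, is

$$\max_{0\le d\le N}\ \varepsilon^{-V_d(m)}\,Q^{-d/N}.$$

*Proof.* For any admissible vector, the $d$ smallest degrees have product at most $Q^{d/N}$. For the stated vector, every product of $d$ degrees is at least $2^{-d}Q^{d/N}$. Now use (7) and Theorem 1. □

**Corollary 3.** If $q_k\ge\varepsilon^{-1/e}$ for all $k$, then the ANA takes time at most $Cn^{N+1}M(f,\varepsilon)$ on every $K$-Lipschitz $f$.

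Conversely, let $\gamma<1/e$ and let $N$ be so large that $\theta_N>\gamma N$. For all sufficiently large $n$ there is a $K$-Lipschitz $f$ on which every nested method with $q_1\cdots q_N\le\varepsilon^{-\gamma N}$ takes time at least

$$cn^{-N}\varepsilon^{-(\theta_N-\gamma N)}M(f,\varepsilon).$$

*Proof.* With $\varepsilon^{-m}=M(f,\varepsilon)$, the inequality $V_d(m)\le m+d/e$ gives $\Phi_V\le\varepsilon^{-m}$. The converse follows from Theorem 1(ii), with the maximizing $m$ and $A=\{1,\dots,N\}$. □

## 6. CONCLUDING REMARKS

For the nested methods of Section 2, the worst-case time has been determined for every vector of parallelization degrees, up to logarithmic factors at a prescribed accuracy and up to $\varepsilon^{-o(1)}$ for a fixed function. In the worst case the processors should be spread equally over the levels. In high dimension, about $\varepsilon^{-1/e}$ simultaneous evaluations per level can be needed just to match one processor searching without nesting.

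The lower bounds come from the stopping condition (N1) and hold however the trials are chosen. They do not cover a method that uses the trials of one subproblem to bound a neighboring one. Nor do they apply directly to the information algorithm of [11], which estimates the Lipschitz constant and stops on the length of an interval. The hard functions have many global minimizers, and particular problems may behave much better.

Asynchronism enters the upper bounds through inequality (8), where subproblems of very different durations share the teams of one call. Whether synchronous batches of uninterrupted subproblems can attain the same exponents is not decided here. The powers of the logarithm have not been optimized.
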